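# Agnostic Learning of Disjunctions within a Factor of $n^{1/5}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal D$ be any distribution over $\{0,1\}^n$, let $c^*$ be any target function, and let $\mathrm{OPT}_{disj}$ be the smallest error that a disjunction attains on $(\mathcal D,c^*)$. In polynomial time, the algorithm of Peleg [14] reaches error $\tilde O(\sqrt n\cdot \mathrm{OPT}_{disj})+\epsilon$, and Awasthi, Blum and Sheffet [1] reduced the factor to $O(n^{1/3+\alpha})$ for every constant $\alpha>0$. We give a polynomial-time algorithm with error

$$O(n^{1/5}\cdot \mathrm{OPT}_{disj})+\epsilon .$$

In fact, any exponent above $135/677=0.1994\ldots$ can be achieved. The main step is a structural result. Every unlabeled sample has a polynomial-size family of subsets, defined by counting, with the following property: under any balanced labeling that is $n^{-1/5}$-close to a disjunction, some large member of the family is mostly positive. This yields a weak learner, and agnostic boosting finishes the proof.

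## 1 Introduction

When the labels are exactly those of a disjunction, PAC learning is simple. One can eliminate the literals contradicted by negative examples, or run Winnow [13] if few variables are relevant.

Much less is understood once a small fraction of the labels may be arbitrary. In this *agnostic* model we seek a hypothesis $h$ whose error $\mathbf{err}_{\mathcal D}(h)=\Pr_{\mathcal D}[h(x)\ne c^*(x)]$ is at most $C\cdot\mathrm{OPT}_{disj}+\epsilon$, and we would like the factor $C$ to be small. No constant factor is possible in polynomial time, under standard assumptions, if $h$ must be a disjunction [7] or a halfspace [9]. With more time one can have $C=1$. For constant $\epsilon$, polynomial regression needs time $2^{\tilde O(\sqrt n)}$ [11]. Diakonikolas, Kane and Ren [6] and Chen, Patel and Servedio [4] brought this down to $2^{\tilde O(n^{1/3})}$. A trade-off between time and $C$ is also given in [6], and it reaches polynomial time at about $C=\sqrt n$.

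For polynomial time, Peleg [14] obtained $C=\tilde O(\sqrt n)$ through the Red-Blue Set Cover problem. Awasthi, Blum and Sheffet [1] obtained $C=O(n^{1/3+\alpha})$, and asked whether weak learning is possible when $\mathrm{OPT}_{disj}=n^{-1/4}$. Chlamtáč, Makarychev and Vakilian [5] later achieved $\tilde O(n^{1/3})$ for Red-Blue Set Cover with $n$ sets, which gives the same exponent with a disjunction as output. To our knowledge, $1/3$ is the best published exponent.

Here we lower the exponent to $1/5$, and slightly beyond, again with no assumption on $\mathcal D$. As in [1], the output is not a disjunction.[^1]

[^1]: Under the Hypergraph Dense-vs-Random Conjecture, no exponent below $1/4$ is achievable for Red-Blue Set Cover [5]. One therefore does not expect to obtain our bound through that problem.

### 1.1 Our Results

Write $\sigma_0=135/677$, so that $\sigma_0<1/5$. Our main result is the following.

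**Theorem 1** *For every constant $\sigma>\sigma_0$, and in particular for $\sigma=1/5$, there is an algorithm with the following guarantee. Given $\epsilon,\delta>0$ and random examples from any distribution $\mathcal D$ over $\{0,1\}^n$, labeled by any $c^*:\{0,1\}^n\to\{1,-1\}$, it runs in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ and, with probability at least $1-\delta$, returns $h$ with*

$$\mathbf{err}_{\mathcal D}(h)\le O(n^{\sigma}\cdot\mathrm{OPT}_{disj})+\epsilon .$$

Following [1], we deduce this from a weak learner for small $\mathsf{OPT}\equiv\mathrm{OPT}_{disj}$.

**Theorem 2** *For every constant $\sigma>\sigma_0$ there are a constant $\kappa>0$ and an algorithm running in time $\mathrm{poly}(n,\log(1/\delta))$ with the following guarantee. Whenever $\mathsf{OPT}\le\kappa n^{-\sigma}$, it returns with probability at least $1-\delta$ a hypothesis of error at most $\frac12-\gamma$, where $\gamma=1/\mathrm{poly}(n)$.*

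The degrees of these polynomials depend only on $\sigma$. They come from a compactness argument, and we do not compute them.

Here is an outline of the proof. Let $S$ be the set of variables in the best disjunction. The algorithm of [1] guesses a negative example that satisfies this disjunction, and uses it to cut out a part of the sample on which prediction is easy. We search over all parts of the sample, called *regions*, that can be described by naming constantly many variables and nesting constantly many counting conditions. It suffices to show that some large region is mostly positive.

Suppose that none is. Take a typical example $X$ that satisfies the disjunction, say through the variable $i\in S$. Then $X$ has a *twin*: a negative example that also sets $i$ to 1 and lies in the same regions. Twins are mistakes of the best disjunction, so they are rare. Measured in units of $\log n$, a twin thus carries at least $\sigma$ more information about $S$ than $X$ does. Call this excess the *gap* $g$. Let $u$ and $v$ be the information that $i$ carries about $X$ and about $S$. There are only $n$ variables, so $u+v\le1$. It is also easy to see that $g\le\min(u,v)$. Our aim is to prove $5g\le u+v$, up to a correction term that we ignore in this outline.

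The first step is to draw a second variable of $S$ from the twin. The two variables are correlated, and this defines a notion of neighboring variables. Restricting attention to the neighbors of one variable $y\in S$ gives a smaller problem of the same kind. In it the gap drops by at most some amount $\mu_S$, while $v$ falls to at most some $\beta_S$. Hence $\beta_S+\mu_S\ge g$. The same can be done inside the example instead of inside $S$, giving $\beta_X+\mu_X\ge g$. We show that these four numbers add up to at most $u+v-2g$. This already gives the exponent $1/4$.

To go further, note that when $\beta_S$ is small, a neighbor of $y$ is fairly likely to lie in $S$. So $y$ itself comes close to certifying that the example satisfies the disjunction, and we can repeat the first step with $y$ in place of $i$. This produces a second way to restrict the problem. Applying the bound being proved to the restricted problems raises $\beta+\mu$ from $g$ to about $3g/2$, which gives $1/5$.

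Several of our tools are borrowed. Information is measured by Hrushovski's coarse pseudofinite dimension [10], as presented by Bays and Breuillard [2]; it takes the place of the bucketing in [1]. Deriving inequalities from conditionally independent copies is the method of Zhang and Yeung [16]. Guessing a few vertices and counting small patterns around them recalls the densest subgraph algorithm of Bhaskara et al. [3]. The passage from a test to a weak learner is the hybrid argument used by Vadhan [15] and by Kothari and Livni [12]. What is new is the bound on the gap in Section 3.1, and its consequence for regions.

Section 2 defines regions and sets up the information measure. Section 3 contains the proof of Theorem 1. There we first bound the gap in idealized limit instances, then return to finite samples and build the weak learner, and finally apply boosting. Section 4 lists open problems.

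## 2 Notation and Preliminaries

After adding the negated variables as features, we may take the best disjunction to be monotone. After adding variables that are always 0, we may take $n$ larger than any given constant. Both changes affect only the constant $\kappa$.

An *instance* consists of $m$ examples in $\{0,1\}^n$ (repetitions allowed), a label for each, and a set $S\subseteq[n]$. An example is *covered* if it sets some variable of $S$ to 1. As in [1], a covered example with label $-1$ is a *bad negative*.

**Formulas and regions.** We consider tuples whose entries are variables (elements of $[n]$) or examples (elements of $[m]$). The *weight* of a set of tuples with $t$ example entries is its cardinality divided by $m^t$.

Formulas have placeholders for variables and for examples. *Public formulas* are built from the atom "$e_i=1$" (example $e$ sets variable $i$ to 1), using $\neg,\wedge,\vee$ and the following rule. If $\varphi$ is a formula, $z$ is a tuple of placeholders and $q$ is rational, then

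$$[\mathrm{wt}_z\,\varphi\ge n^q]$$

is a formula. It states that the set of values of $z$ satisfying $\varphi$ has weight at least $n^q$. For example, $[\mathrm{wt}_e(e_i=1\wedge e_j=1)\ge n^{-1}]$ says that $i$ and $j$ occur together in at least a $1/n$ fraction of the examples. *Private formulas* may in addition use the atoms "$i\in S$" and "$e$ is negative". There are countably many formulas.

List the public formulas with one free example placeholder as $\varphi_1,\varphi_2,\ldots$, with repetitions, so that $\varphi_t$ has at most $t$ free variable placeholders. A *level-$k$ region* is a set $\{e:\varphi_t(e,c)\}$, where $t\le k$ and $c$ is a tuple of variables. There are at most $kn^k$ of them. They depend neither on $S$ nor on the labels, and for fixed $k$ they can be listed in time $\mathrm{poly}(n,m)$.

**Limit instances.** A *limit instance* is a sequence of instances, indexed by $\ell=1,2,\ldots$, with $n_\ell\to\infty$. Fix a nonprincipal ultrafilter on the indices. "Most $\ell$" means a set of indices in the ultrafilter, and limits are taken along it.

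A variable or example of the limit instance is a sequence of variables or examples, one from each instance. A formula holds of a tuple if it holds for most $\ell$. A *condition* $\varphi(\cdot,c)$ is a formula with a tuple $c$ of parameters substituted into it. If $w_\ell$ is the weight of its solution set in instance $\ell$, its *dimension* is

$$\dim\varphi(\cdot,c)=\lim_\ell\frac{\log w_\ell}{\log n_\ell}\in[-\infty,\infty).$$

Clearly $\dim(\varphi\vee\psi)=\max(\dim\varphi,\dim\psi)$. For finite tuples $a,c$, define

$$H(a\mid c)=\inf\{\dim\varphi(\cdot,c):\ \varphi\text{ is public and }\varphi(a,c)\text{ holds}\},$$

and define $H(a\mid cS)$ in the same way using private formulas. Juxtaposition denotes concatenation, and the empty tuple has $H=0$.

Adding parameters, or adding $S$, cannot increase $H$. For a single variable $H$ lies in $[0,1]$, and for a single example it lies in $[-\infty,0]$. We write $a\equiv_c a'$ if $a$ and $a'$ satisfy the same public conditions with parameters $c$. We write $a\equiv^S_c a'$ if they satisfy the same private ones.

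The next two lemmas are standard [10, 2]. We include proofs because our weights are normalized differently.

**Lemma 3** *The value $H(a\mid c)$ depends only on which public formulas hold of $(a,c)$, and $H(ab\mid c)=H(a\mid bc)+H(b\mid c)$. Both statements remain true for $H(\cdot\mid\cdot\,S)$ and private formulas.*

**Proof:** The dimension of $\varphi(\cdot,c)$ is the supremum of the $q$ for which $[\mathrm{wt}_x\,\varphi(x,c)\ge n^q]$ holds. This gives the first claim.

For the second, take rationals $q>H(a\mid bc)$ and $q'>H(b\mid c)$, witnessed by formulas $\varphi$ and $\psi$. The pair $(a,b)$ satisfies

$$\varphi(x,z,c)\wedge\psi(z,c)\wedge\neg[\mathrm{wt}_x\,\varphi(x,z,c)\ge n^q],$$

a condition of dimension at most $q+q'$. This proves "$\le$".

Conversely, we may assume $H(a\mid bc)>-\infty$. Let $\varphi(a,b,c)$ hold, and let $q<H(a\mid bc)$ be rational. Then $b$ satisfies $\psi(z,c)=[\mathrm{wt}_x\,\varphi(x,z,c)\ge n^q]$. Hence $\dim\varphi(\cdot,\cdot,c)\ge q+\dim\psi(\cdot,c)\ge q+H(b\mid c)$. The private case is identical. ■

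**Lemma 4** *Let $d$ be any tuple.*

*(a) Suppose that all finite conjunctions of a countable family of conditions have dimension at least $h>-\infty$. Then some $a$ satisfies the whole family and has $H(a\mid dS)\ge h$.*

*(b) (Public copy.) If $c'\equiv c$ and $a$ is a tuple of variables, there is $a'$ with $(a',c')\equiv(a,c)$ and $H(a'\mid c'dS)=H(a'\mid c')$.*

*(c) (Private copy.) If $c'\equiv^S c$ and $a$ is a tuple of variables, there is $a'$ with $(a',c')\equiv^S(a,c)$ and $H(a'\mid c'dS)=H(a'\mid c'S)$.*

**Proof:** (a) Add to the family the negation of every private condition with parameters $d$ and dimension less than $h$. Finite conjunctions still have dimension at least $h$, so each is satisfiable for most $\ell$. Enumerate the enlarged family. In instance $\ell$, let $a_\ell$ satisfy the longest satisfiable prefix of the first $\ell$ conditions. Then $a=(a_\ell)$ satisfies every condition, and the added ones force $H(a\mid dS)\ge h$.

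(b) Apply (a), with $c'd$ in place of $d$ and $h=H(a\mid c)$, to the conditions $\varphi(\cdot,c')$ for which $\varphi$ is public and $\varphi(a,c)$ holds. Each has the same dimension as $\varphi(\cdot,c)$. We obtain $(a',c')\equiv(a,c)$ and $h\le H(a'\mid c'dS)\le H(a'\mid c')=h$. Part (c) is the same argument with private formulas. ■

**Information.** Call an example $X$ *tame* if $H(X\mid S)>-\infty$. Every information term below involves variables, at most one occurrence of a tame example, and at most one occurrence of the symbol $S$. Put $F(a)=H(a)$ and $F(aS)=H(a\mid S)$; the order of the entries is immaterial. These values are finite by Lemma 3. Define

$$I(P;Q\mid R)=F(PR)+F(QR)-F(PQR)-F(R).$$

This expression is symmetric in $P$ and $Q$, and it obeys the chain rule $I(P;QY\mid R)=I(P;Y\mid R)+I(P;Q\mid RY)$. It is also nonnegative: by symmetry we may assume that $S$ is not in $P$, and then it equals $H(P\mid R)-H(P\mid QR)$. So it can be manipulated like Shannon's mutual information. In particular,

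$$I(P;Q\mid R)\le I(P;Y\mid R)+I(P;Q\mid RY),\tag{1}$$

$$I(P;Y\mid RQ)=I(P;Y\mid R)-I(P;Q\mid R)+I(P;Q\mid RY).\tag{2}$$

By Lemma 3, terms without $S$ are preserved by $\equiv$, and all terms are preserved by $\equiv^S$.

## 3 Proof of Theorem 1

Most of this section is devoted to the weak learner, whose guarantee we recall.

**Theorem 2** *For every constant $\sigma>\sigma_0$ there are a constant $\kappa>0$ and an algorithm running in time $\mathrm{poly}(n,\log(1/\delta))$ with the following guarantee. Whenever $\mathsf{OPT}\le\kappa n^{-\sigma}$, it returns with probability at least $1-\delta$ a hypothesis of error at most $\frac12-\gamma$, where $\gamma=1/\mathrm{poly}(n)$.*

Section 3.1 studies limit instances in which no large region is mostly positive. Section 3.2 deduces that such instances have many bad negatives, and turns this fact into an algorithm. Limit instances appear only in the analysis.

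### 3.1 Opaque Limit Instances

Call a limit instance *opaque* if

$$\dim(\varphi\wedge\text{“$e$ is negative”})=\dim\varphi$$

for every public condition $\varphi$ on a single example $e$ whose parameters are variables. Fix an opaque limit instance. The letters $B,Y,Z,T$ denote tuples of variables.

**Definition 5** *A* position *is a triple $\mathcal P=(B,X,i)$, where $X$ is a tame example and $i\in S$ is a variable that $X$ sets to 1. Its parameters are*

$$\nu=I(X;S\mid B),\quad u=I(X;i\mid B)-\nu,\quad v=I(S;i\mid B)-\nu,\quad \tau=I(X;S\mid Bi).$$

*A* twin *of $\mathcal P$ is a tame negative example $X'\equiv_{Bi}X$ such that $I(X';S\mid BZ)=0$ for some $Z$. It is* plain *if $I(X';S\mid Bi)=0$. We put $\mathrm{gap}(X')=I(X';S\mid B)-\nu$. The* gap *$g$ of $\mathcal P$ is the infimum of $\mathrm{gap}(X')$ over all twins.*

Every position has a plain twin. To see this, take the condition "$e$ is negative" together with all public conditions over $Bi$ that $X$ satisfies. By opacity, Lemma 4(a) applies with $h=H(X\mid Bi)$ and $d=Bi$, and the example it provides is a plain twin.

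The goal of this subsection is the following bound.

**Lemma 6** *Every position in an opaque limit instance has $g\le\sigma_0$.*

We begin with some easy facts. Applying (1) to a plain twin with $Y=i$, once from each side, gives

$$g\le\min(u,v).\tag{3}$$

By (2),

$$u+\tau=I(X;i\mid BS),\qquad v+\tau=I(S;i\mid BX).\tag{4}$$

Therefore

$$u+v+\tau\le I(XS;i\mid B)\le H(i\mid B)\le1.\tag{5}$$

Let $\Delta\ge0$ be the least number such that every position satisfies

$$5g\le u+v+\tau+\Delta.\tag{6}$$

It is finite, since (3) and (5) give $5g-u-v-\tau\le3g\le3/2$. We will eventually show that $\Delta=0$.

Each statement below has a *mirror*, in which the example and $S$ exchange roles, as do $u$ and $v$. The mirror proofs are obtained by the same exchange, and we indicate the places where more needs to be said.

**Restricting a position.** Call $Y$ an *$S$-extension* of $\mathcal P$ if $I(X;Y\mid BiS)=0$, and an *$X$-extension* if $I(S;Y\mid BiX)=0$. In either case we write $\mathcal P_Y=(BY,X,i)$ and mark the parameters of $\mathcal P_Y$ with primes.

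**Lemma 7** *Let $Y$ be an $S$-extension and put $\lambda=I(X;Y\mid BS)$. Then*

$$\lambda\le I(i;Y\mid BS),\qquad \tau'\le\tau,\qquad u'+\tau'=u+\tau-\lambda,\qquad v'+\nu'=I(S;i\mid BY).$$

*Every twin $X'$ of $\mathcal P_Y$ is a twin of $\mathcal P$, and*

$$\mathrm{gap}'(X')=\mathrm{gap}(X')-\lambda+I(X';Y\mid BS).\tag{7}$$

*In particular $g'\ge g-\lambda$. The mirror holds for $X$-extensions.*

**Proof:** Since $I(X;Y\mid BiS)=0$, the chain rule gives

- $\lambda\le I(Xi;Y\mid BS)=I(i;Y\mid BS)$;
- $\tau'\le I(X;SY\mid Bi)=\tau$;
- $u+\tau=I(X;iY\mid BS)=\lambda+u'+\tau'$, using (4).

The formula for $v'+\nu'$ holds by definition, as does the claim that $X'$ is a twin of $\mathcal P$. For $E\in\{X,X'\}$, identity (2) gives

$$I(E;S\mid BY)=I(E;S\mid B)+I(E;Y\mid BS)-I(E;Y\mid B).$$

The last term is the same for both choices of $E$, because $X'\equiv_{BY}X$. Subtracting the two equations proves (7). In the mirror, the term that cancels is $I(S;Y\mid B)$. ■

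We obtain extensions by copying configurations found elsewhere in the instance.

- An *$S$-probe* for $\mathcal P$ is a pair $(j,Z)$ with $j\equiv^S_B i$. Its *data* are $\beta=I(S;j\mid BZ)$ and $\mu=I(j;Z\mid BS)$.
- An *$X$-probe* is a triple $(X',j,Z)$ with $X'$ tame and $(X',j)\equiv_B(X,i)$. Its data are $\beta=I(X';j\mid BZ)$ and $\mu=I(j;Z\mid BX')$.

From an $S$-probe, Lemma 4(c) with $d=X$ produces an $S$-extension $Y$ with $(i,Y)\equiv^S_B(j,Z)$. From an $X$-probe, Lemma 4(b) produces an $X$-extension $Y$ with $(X,i,Y)\equiv_B(X',j,Z)$. For an $S$-probe, Lemma 7 then gives

$$\lambda\le\mu,\qquad v'+\nu'=\beta,\tag{8}$$

and the mirror holds for an $X$-probe.

**Lemma 8** *Let $(\beta,\mu)$ be the data of an $S$-probe for $\mathcal P$.*

*(a) $g\le\beta+\mu$.*

*(b) Let $A\ge0$ and $C,D\ge1$. If all positions satisfy $Cg\le u+Av+D\tau+\Delta$, then $\mathcal P$ satisfies*

$$Cg\le u+A\beta+(C-1)\mu+D\tau+\Delta.$$

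*The mirror holds for $X$-probes.*

**Proof:** Pass to the extension $Y$ given by the probe, and use Lemma 7 and (8). Note that $v'\le\beta$, since $\nu'\ge0$. For (a), inequality (3) gives $g-\mu\le g'\le v'\le\beta$. For (b),

$$C(g-\lambda)\le Cg'\le(u'+\tau')+Av'+(D-1)\tau'+\Delta\le u-\lambda+A\beta+D\tau+\Delta,$$

and $\lambda\le\mu$. ■

**The first probes.** All our probes come from redrawing a variable while a twin and $S$ are held fixed.

**Lemma 9** *Let $X'$ be a tame example with $I(X';S\mid BZ)=0$, and let $y$ be a variable. There is $j\equiv^S_{BX'}y$ such that*

$$\begin{aligned}
I(X';j\mid BZ)+I(j;Z\mid BS)&\le I(X';y\mid BS),\\
I(S;j\mid BZ)+I(j;Z\mid BX')&\le I(S;y\mid BX').
\end{aligned}$$

**Proof:** By Lemma 4(c), choose $j\equiv^S_{BX'}y$ with $I(j;Z\mid BX'S)=0$. Then

$$I(X';y\mid BS)=I(X'Z;j\mid BS)=I(j;Z\mid BS)+I(X';j\mid BZS).$$

By (1) and $I(X';S\mid BZ)=0$, the last term is at least $I(X';j\mid BZ)$. This is the first inequality. Exchanging $X'$ and $S$ in the calculation gives the second. ■

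Apply Lemma 9 to a plain twin $X'$, with $y=i$ and $Z=i$. By (2), the two right-hand sides are $u-\mathrm{gap}(X')$ and $v-\mathrm{gap}(X')$. The pair $(j,i)$ is an $S$-probe and the triple $(X',j,i)$ is an $X$-probe. Call their data $(\beta_S,\mu_S)$ and $(\beta_X,\mu_X)$. We have shown

$$\beta_X+\mu_S\le u-g,\qquad \beta_S+\mu_X\le v-g.\tag{9}$$

The extensions arising from these *first probes* have a special feature: each is a single variable $y$ that resembles $i$. For the $S$-probe, $(i,y)\equiv_B^S(j,i)$ implies $y\equiv^S_B i$. For the $X$-probe, $(X,i,y)\equiv_B(X',j,i)$ implies $(X,y)\equiv_B(X',i)\equiv_B(X,i)$.

**The second probes.** We use this feature to redraw $y$ in place of $i$.

**Lemma 10** *Let $y$ be an $S$-extension of $\mathcal P$ with $y\equiv^S_B i$, and keep the notation of Lemma 7. For every $\zeta>0$ there are an $S$-probe for $\mathcal P$, with data $(\beta,\mu)$, and a position $\mathcal P''$, with doubly primed parameters, such that*

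$$\mu\le\lambda-g+g'+\zeta,\tag{10}$$

$$\beta+\mu\le v-3g+\lambda+2\nu'+2g'+g''+2\zeta,\tag{11}$$

$$u''+\tau''\le u'+\tau',\qquad v''+\tau''\le v'+\tau'.\tag{12}$$

*The mirror holds for an $X$-extension $y$ with $(X,y)\equiv_B(X,i)$.*

**Proof:** Choose a twin $X_1$ of $\mathcal P_y$ with $\mathrm{gap}'(X_1)\le g'+\zeta$. It is also a twin of $\mathcal P$. So $\mathrm{gap}(X_1)\ge g$, and $I(X_1;S\mid BZ)=0$ for some $Z$. By (7),

$$I(X_1;y\mid BS)\le\lambda-g+g'+\zeta .$$

Since $y\equiv_B^S i$, we have $I(S;y\mid B)=v+\nu$. So (2) gives

$$I(S;y\mid BX_1)=(v+\nu)-(\nu+\mathrm{gap}(X_1))+(\nu'+\mathrm{gap}'(X_1))\le v-g+\nu'+g'+\zeta .$$

Let $j$ be given by Lemma 9 for $X_1$, $Z$ and $y$. Then $j\equiv_B^S i$, so $(j,Z)$ is an $S$-probe for $\mathcal P$. Let $(\beta,\mu)$ be its data, and put

$$\xi=I(X_1;j\mid BZ),\qquad \pi=I(j;Z\mid BX_1).$$

Lemma 9 says that

$$\xi+\mu\le\lambda-g+g'+\zeta,\qquad \beta+\pi\le v-g+\nu'+g'+\zeta.\tag{13}$$

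This proves (10). To prove (11) we need a lower bound on $\xi+\pi$, which we get by copying $Z$ back to $X$.

We have $(X_1,j)\equiv_B(X_1,y)\equiv_B(X,y)$. By Lemma 4(b) with $d=i$, there is $T$ such that

$$(X,y,T)\equiv_B(X_1,j,Z),\qquad I(T;iS\mid BXy)=0.\tag{14}$$

Let $\mathcal P''=(ByT,X,i)$. From (4) and the second part of (14),

$$\begin{aligned}
u''+\tau''&=I(X;i\mid ByTS)\le I(XT;i\mid ByS)=u'+\tau',\\
v''+\tau''&=I(S;i\mid ByTX)\le I(ST;i\mid ByX)=v'+\tau',\\
\nu''&=I(X;S\mid ByT)\le I(XT;S\mid By)=\nu'.
\end{aligned}$$

The first two lines are (12).

Now let $X_2$ be any twin of $\mathcal P''$. It is a twin of $\mathcal P$, so two applications of (1) give

$$\nu+g\le I(X_2;S\mid B)\le I(S;T\mid B)+I(X_2;y\mid BT)+I(X_2;S\mid ByT).$$

We bound the three terms on the right.

- By (1) and (14), the first is at most $\nu+I(S;T\mid BX)\le\nu+I(y;T\mid BX)=\nu+\pi$.
- The second equals $\xi$, because $(X_2,y,T)\equiv_B(X,y,T)\equiv_B(X_1,j,Z)$.
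- The infimum of the third over all $X_2$ is $\nu''+g''$, which is at most $\nu'+g''$.

Hence $\xi+\pi\ge g-\nu'-g''$. Subtracting this from the sum of the two inequalities in (13) gives (11).

In the mirror, $I(X_1;y\mid B)=u+\nu$ because $(X_1,y)\equiv_B(X,y)\equiv_B(X,i)$. The probe is $(X_1,j,Z)$, and we put $\xi=I(S;j\mid BZ)$ and $\pi=I(j;Z\mid BS)$. The tuple $T$ now comes from Lemma 4(c), with $(y,T)\equiv_B^S(j,Z)$ and $I(T;iX\mid BSy)=0$. The first two of the three terms become $I(X_2;T\mid B)=I(X;T\mid B)\le\nu+\pi$ and $I(S;y\mid BT)=\xi$. The rest is unchanged. ■

Restriction tends to produce positions in which $v$ is much smaller than $u$. For these we need a bound that is sharper than (6).

**Lemma 11** *Every position satisfies $14g\le u+6v+2\tau+\Delta$, and also the mirror inequality.*

**Proof:** Let $y$ be the extension given by the first $S$-probe, and apply Lemma 10. By (3), (12) and Lemma 7, we have $g'\le v'$ and $g''\le v''\le v'+\tau$. Now Lemma 8(a), (11) and (8) give

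$$g\le\beta+\mu\le v-3g+\lambda+2\nu'+3v'+\tau+2\zeta\le v-3g+\mu_S+3\beta_S+\tau+2\zeta.$$

Let $\zeta\to0$. Since $\beta_S\ge0$, we get

$$4g\le v+\mu_S+4\beta_S+\tau.$$

Next apply the mirror of Lemma 8(b) to (6) and the first $X$-probe:

$$5g\le v+\beta_X+4\mu_X+\tau+\Delta.$$

Adding these two inequalities and using (9),

$$9g\le2v+(u-g)+4(v-g)+2\tau+\Delta,$$

which is the claim. The mirror follows from the mirrors of the same lemmas. ■

**Proof of Lemma 6:** Again let $y$ be the extension given by the first $S$-probe, and let $(\beta,\mu)$ and $\mathcal P''$ be given by Lemma 10. Apply Lemma 8(b) to the second probe, once with (6) and once with Lemma 11:

$$\begin{aligned}
5g&\le u+(\beta+\mu)+3\mu+\tau+\Delta,\\
14g&\le u+6(\beta+\mu)+7\mu+2\tau+\Delta.
\end{aligned}$$

Substituting (10) and (11) gives the first two rows of the table below. The third row is (3) for $\mathcal P_y$. The fourth is Lemma 11 for $\mathcal P_y$, combined with Lemma 7. The fifth is Lemma 11 for $\mathcal P''$: it gives $14g''\le(u''+\tau'')+6(v''+\tau'')+\Delta$, to which we apply (12) and Lemma 7.

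| Inequality | Multiplier |
|---|---|
| $11g\le u+v+\tau+\Delta+4\lambda+2\nu'+5g'+g''+5\zeta$ | 10 |
| $39g\le u+6v+2\tau+\Delta+13\lambda+12\nu'+19g'+6g''+19\zeta$ | 24 |
| $g'\le v'$ | 44 |
| $14g'\le u-\lambda+6v'+2\tau+\Delta$ | 33 |
| $14g''\le u-\lambda+6v'+7\tau+\Delta$ | 11 |

Add the rows with these multipliers. Both sides contain $506g'+154g''$, which cancels. Letting $\zeta\to0$, we are left with

$$1046g\le78u+154v+201\tau+78\Delta+308(\lambda+\nu'+v').$$

By (8), $\lambda+\nu'+v'\le\beta_S+\mu_S$. The mirror argument gives the same bound with $u,v$ exchanged and with $\beta_X+\mu_X$ in place of $\beta_S+\mu_S$. Averaging the two bounds and using (9),

$$1046g\le116(u+v)+201\tau+78\Delta+154(u+v-2g).$$

Since $\tau\ge0$, every position therefore satisfies

$$1354g\le270(u+v+\tau)+78\Delta.\tag{15}$$

If $g\ge0$, then (15) implies $5g-u-v-\tau\le\frac{78}{270}\Delta$. If $g<0$, then (3) gives $5g-u-v-\tau\le3g<0$. By the minimality of $\Delta$ we get $\Delta\le\frac{78}{270}\Delta$, and as $\Delta$ is finite, $\Delta=0$. Finally, (15) and (5) give $g\le270/1354=\sigma_0$. ■

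### 3.2 General Instances

We now transfer Lemma 6 to finite samples.

**Lemma 12** *For every $\sigma>\sigma_0$ there is an integer $k$ with the following property. Consider an instance with $n\ge k$ variables and $m$ examples, of which at least $m/4$ are covered and at most $mn^{-\sigma}$ are bad negatives. Then some level-$k$ region $R$ has $|R|\ge m/n^k$ and contains at most $|R|/4$ negative examples.*

**Proof:** Suppose not. For each $\ell$ choose a counterexample to the statement with $k=\ell$. These form a limit instance.

This limit instance is opaque. Indeed, let $\varphi$ be a public condition on one example, whose parameters are variables and whose dimension is greater than $-\infty$. For most $\ell$, its solution set is a level-$\ell$ region of weight at least $n_\ell^{-\ell}$. More than a quarter of that region is then negative, so restricting to negative examples does not change the dimension.

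"Covered" is expressed by the private formula $[\mathrm{wt}_i(i\in S\wedge e_i=1)\ge n^0]$, and it has dimension 0. By Lemma 4(a) there is a covered example $X$ with $H(X\mid S)=0$, and hence $H(X)=0$. Choose $i\in S$ that $X$ sets to 1. The position $(\emptyset,X,i)$ has $\nu=0$.

Let $X'$ be any twin of this position. It is negative and sets $i$ to 1, so it is a bad negative. Thus $H(X'\mid S)\le-\sigma$. On the other hand, $H(X')=H(X)=0$. So $\mathrm{gap}(X')=I(X';S)\ge\sigma$. It follows that $g\ge\sigma>\sigma_0$, contradicting Lemma 6. ■

Fix $\sigma>\sigma_0$ and this $k$, and put $m=n^{k+1}$. Lemma 12 gives a test that separates labels close to a disjunction from random labels.

---

**Algorithm 1** A test for labels close to a disjunction.

**Input:** $m$ labeled examples.

**Step 1:** If at least $2m/3$ of the labels are negative, accept.

**Step 2:** List the level-$k$ regions. If one of them has at least $n$ examples, of which at most a quarter are negative, accept.

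**Step 3:** Otherwise, reject.

---

The weak learner predicts the label of a point by inserting the point into a sample and running the test.

---

**Algorithm 2** The weak learner.

**Input:** Random examples from $(\mathcal D,c^*)$, and $\delta>0$.

**Step 1:** Generate $M=\lceil 2m\ln(2/\delta)\rceil$ independent candidates, each as follows.

**Step 1a:** Choose a uniform slot $t\in[m]$ and a uniform sign $s$. Fill the other $m-1$ slots with examples from $\mathcal D$. Keep the true labels in the slots before $t$, and use independent uniform labels in the slots after $t$.

**Step 1b:** The candidate $h$ acts on a point $x$ by placing $(x,s)$ in slot $t$ and running Algorithm 1. It outputs $s$ if the test accepts, and $-s$ otherwise.

**Step 2:** Output the candidate with the fewest mistakes on $O(m^2\log(M/\delta))$ fresh examples.

---

**Proof of Theorem 2:** By the reductions at the start of Section 2, and a suitable choice of $\kappa$, we may assume that the best disjunction is monotone and that

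$$\mathsf{OPT}\le \frac{n^{-\sigma}}{20},\qquad n\ge k,\qquad n^{-\sigma}\le\frac1{12},\qquad kn^ke^{-n/8}+e^{-m/18}\le\frac1{20}.$$

Let $S$ be its set of variables. Draw $m$ examples from $\mathcal D$. Let $p_t$ be the probability that Algorithm 1 accepts when the first $t$ labels are true and the others are uniformly random.

Suppose all labels are true. By Markov's inequality, with probability at least $19/20$ the best disjunction makes at most $mn^{-\sigma}\le m/12$ mistakes. Assume this happens. If fewer than $m/4$ examples are covered, then fewer than $m/3$ are positive, and Step 1 of the test accepts. Otherwise Lemma 12 supplies a region on which Step 2 accepts. So $p_m\ge19/20$.

Suppose instead that all labels are random. The regions do not depend on the labels, so Hoeffding's inequality and a union bound give $p_0\le kn^ke^{-n/8}+e^{-m/18}\le1/20$.

Now fix $t$. Let $\bar p_t$ be defined like $p_t$, except that slot $t$ receives the wrong label. Then $p_{t-1}=(p_t+\bar p_t)/2$. A random candidate built with slot $t$ is correct on $x\sim\mathcal D$ with probability

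$$\tfrac12p_t+\tfrac12(1-\bar p_t)=\tfrac12+p_t-p_{t-1}.$$

Averaging over $t$, the advantage $\frac12-\mathbf{err}_{\mathcal D}(h)$ of a candidate has expectation $(p_m-p_0)/m\ge0.9/m$. The advantage never exceeds $1/2$, so it is at least $1/(2m)$ with probability at least $0.8/m$.

Thus, except with probability $\delta/2$, some candidate has advantage at least $1/(2m)$. Except with a further probability $\delta/2$, Step 2 of Algorithm 2 estimates every candidate's error to within $1/(8m)$. The output then has advantage at least $\gamma=1/(4m)$. Since $k$ is a constant, both the learner and its hypothesis run in polynomial time. ■

### 3.3 Strong Learning

It remains to boost, which we do as in [1]. An *$(\eta,\gamma)$-weak learner* is an algorithm that, on every distribution with $\mathrm{OPT}_{disj}\le\frac12-\eta$, returns with high probability a hypothesis of error at most $\frac12-\gamma$.

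**Theorem 13 (Feldman [8], Theorem 3.5)** *Suppose there is a distribution-independent $(\eta,\gamma)$-weak learner with running time $T$. Then for every $(\mathcal D,c^*)$ and $\epsilon>0$, the algorithm* ABoostDI *runs in time $\mathrm{poly}(T,1/\gamma,1/\epsilon)$ and, with high probability, returns $h$ with*

$$\mathbf{err}_{\mathcal D}(h)\le\frac{\mathrm{OPT}_{disj}}{1-2\eta}+\epsilon .$$

Theorem 2 provides such a learner, with $\eta=\frac12-\kappa n^{-\sigma}$ and $\gamma=1/\mathrm{poly}(n)$. The resulting error is at most $\frac{1}{2\kappa}n^{\sigma}\cdot\mathrm{OPT}_{disj}+\epsilon$. To reach confidence $1-\delta$, run the booster $O(\log(1/\delta))$ times with accuracy $\epsilon/2$, and keep the hypothesis that does best on a fresh sample. This proves Theorem 1. ■

## 4 Future Directions

We have shown that disjunctions can be learned to error $O(n^{1/5}\cdot\mathsf{OPT})+\epsilon$ in polynomial time under every distribution. We have no reason to think that $135/677$ is the limit of the algorithm. Any smaller constant in Lemma 6 would give a correspondingly smaller exponent, with no change to Sections 3.2 and 3.3. Can a position in an opaque limit instance have positive gap at all? If not, then the factor $n^{\alpha}$ is achievable in polynomial time for every constant $\alpha>0$.

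A second question concerns efficiency. Lemma 12 does not say how large $k$ is, or which formulas are needed. A finite version of Section 3.1 might identify a short list of regions and give an explicit running time.

Finally, the learner itself hardly refers to disjunctions: it only looks for a biased region. Disjunctions enter through the analysis, where one variable certifies that an example is covered. For "$k$ of $r$" functions, a class raised in [1], a certificate consists of many variables, and the bound (5) weakens accordingly. It would be interesting to know what the same learner achieves for that class.
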